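\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\DB}{\mathrm{D}_{\mathrm{B}}}

\title{Sample-optimal tomography of low-rank states\\ without quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

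\begin{abstract}
We show that two parties who share an unknown state of rank at most $r$ and total dimension $d$ can learn it to trace distance $\eps$ from
$n=O\big((rd+r^{7/2}\log^4(2r/\eps))/\eps^2\big)$
copies, using only local operations and classical communication (LOCC).
When $r^{5/2}\log^4(2r/\eps)\le d$ and $\eps$ is below a constant, this meets the $\Omega(rd/\eps^2)$ lower bound of~\cite{SSW25}, which holds for unrestricted measurements.
The main ingredient is a reduction to local dimension $O(r\log(1/\eps))$, in which the parties distill entanglement from the unknown state and use it to teleport a filtered version of that state.
Bures distance behaves differently: if $r\ge4$, both local dimensions are at least $\sqrt r$, and $\eps$ is below a constant, then LOCC needs $\Omega(r^2/\eps^4)$ copies.
\end{abstract}

\tableofcontents

\section{Introduction}

In quantum tomography, one receives $n$ copies of a state $\rho\in\C^{d\times d}$ and must output a nearby state $\widehat\rho$ with probability $0.99$.
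Error is usually measured by the trace distance $\Dtr(\rho,\widehat\rho)=\frac12\norm{\rho-\widehat\rho}_1$ or by the Bures distance $\DB=\sqrt{2(1-\mathrm F)}$, where $\mathrm F(\rho,\widehat\rho)=\norm{\sqrt\rho\sqrt{\widehat\rho}}_1$. These satisfy
\begin{equation}\label{eq:fvdg}
\tfrac12\DB^2\le\Dtr\le\DB .
\end{equation}
For states of rank at most $r$, the sample complexity is $\Theta(rd/\eps^2)$ in both distances.
The upper bounds are in~\cite{OW16,PSW25,PSTW25}.
Scharnhorst, Spilecki, and Wright~\cite{SSW25} proved the trace distance lower bound, for $d>1$ and all $\eps$ below a constant.

These upper bounds assume that one laboratory holds the whole state.
Suppose instead that $\rho$ lives on $\C^a\otimes\C^b$, with $d=ab$, and that Alice and Bob hold the two factors.
Each may store their shares of all $n$ copies and process them jointly, but they may exchange only classical messages.
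This is the LOCC model.
It is the natural one when $\rho$ comes from an untested source of entanglement, since the parties then have no trusted quantum link.
How many more copies do they need?

One option is to measure each copy separately and pool the outcomes, as in~\cite{MDP26}.
But Nayak and Zhou~\cite{NZ26} showed that single-copy protocols need $\Omega(r^2d/\eps^2)$ copies, even when they are adaptive and run in one laboratory.
The algorithms that save the factor of $r$ apply a Schur transform or a random purification channel to whole copies, and these operations act across the cut between Alice and Bob.
Our main result is that the factor of $r$ can be saved by LOCC, at an additive cost that does not depend on the dimension.

\begin{theorem}[Optimal LOCC tomography]\label{thm:main}
For all $a,b$, all $1\le r\le d=ab$ and all $0<\eps\le1/2$, an LOCC protocol learns every state on $\C^a\otimes\C^b$ of rank at most $r$ to trace distance $\eps$ from
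\[
n=O\Big(\frac{rd+r^{7/2}\log^4(2r/\eps)}{\eps^2}\Big)
\]
copies.
\end{theorem}

By~\cite{SSW25}, the LOCC sample complexity is therefore $\Theta(rd/\eps^2)$ whenever $\eps$ is below a constant and $r^{5/2}\log^4(2r/\eps)\le d$.
So for ranks up to roughly $d^{2/5}$, a quantum link saves at most a constant factor.

\subsection{More parties, larger ranks, and Bures distance}

For a smaller range of ranks there is a much simpler protocol, which also works for more than two parties.

\begin{theorem}[Several parties]\label{thm:many}
Let $k$ parties share a state of rank at most $r$ and total dimension $d$, and let $b$ be the largest local dimension.
An LOCC protocol learns the state to trace distance $\eps$ from $O\big(\frac{rd}{\eps^2}(1+3^kr^2/b)\big)$ copies.
Only the largest party uses quantum memory, and the others measure each copy nonadaptively.
\end{theorem}

For two parties of equal dimension, this gives the optimal rate when $r\le d^{1/4}$.

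Our next result covers every rank. Call a two-party protocol \emph{half-measuring} if it processes the copies in turn, as follows.
Using the classical information obtained so far, it chooses one share of the next copy and a POVM on that share alone.
The measured share is discarded, while the outcome and the other share are placed in a quantum memory.
Arbitrary operations on the memory are allowed between copies and at the end.

\begin{theorem}[Every rank]\label{thm:all}
Let $a=b$ and $1\le r\le d$, and consider learning states of rank at most $r$ to trace distance $\eps$.
\begin{enumerate}
\item[(i)] A half-measuring LOCC protocol does this with $O(r^{3/2}d\log^2(2d)/\eps^2)$ copies.
\item[(ii)] There are constants $r_0,c>0$ such that, for $r\ge r_0$ and $\eps\le c\,r^{-1/4}$, every half-measuring protocol needs $\Omega\big(r^{3/2}\min\{d,r^2\}/(\eps^2\log r)\big)$ copies.
\end{enumerate}
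\end{theorem}

At local dimension about $r$, both bounds are $r^{7/2}/\eps^2$ up to logarithms. This is the source of the exponent in Theorem~\ref{thm:main}.

Finally, the proof in~\cite{SSW25} converts trace distance learners for projector states into Bures distance learners.
Under LOCC, and for general states of rank $r$, the two problems have different exponents in $\eps$.

\begin{theorem}[Bures distance]\label{thm:bures}
An LOCC protocol learns every state on $\C^a\otimes\C^b$ of rank at most $r$ to Bures distance $\eps$ from $O\big(rd/\eps^2+r^4\log^2(2/\eps)/\eps^4\big)$ copies.
If $4\le r\le\min\{a,b\}^2$ and $\eps$ is below a constant, every LOCC protocol needs $\Omega(rd/\eps^2+r^2/\eps^4)$ copies.
\end{theorem}

For fixed $r$ in this range, the two bounds differ only by the logarithms in the second term.

We do not determine the largest rank at which LOCC attains $O(rd/\eps^2)$, since Theorem~\ref{thm:all}(ii) does not apply to general LOCC protocols.
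Our upper bounds assume that the rank promise holds exactly, and we make no claim about running time.

\paragraph{Earlier work.}
Matsumoto's \emph{self-teleportation}~\cite{Mat07} uses the entanglement of an unknown bipartite pure state to move that state into one laboratory.
LOCC tomography of pure states is also studied in~\cite{LREJ25}.
For mixed states, Tirone, Mele, Giovannetti, and Lami~\cite{TMGL26} teleport one share through a noisy LOCC channel and then run global tomography.
Distillation from unknown mixed states is studied there and in~\cite{BBJ13,TWM26,URTL26}.
We are not aware of an earlier LOCC protocol attaining $O(rd/\eps^2)$ for growing $r$.
The plan of isolating a small subspace and finishing the job inside it comes from the bootstrapping algorithm of~\cite{SSW25}.

\subsection{Proof outline}

A mixed state may have no distillable entanglement, so self-teleportation does not apply to it directly. We use it on part of the state.

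\paragraph{Step 1: a flat tail is entangled.}
A state of rank $r$ has large coherent information if one of its marginals has all eigenvalues far below $1/r$.
Now consider any spectrum, and remove its largest eigenvalues one at a time.
Within $O(K\log(1/\eps))$ removals, either the remaining mass is below $\eps^2$, or no remaining eigenvalue carries more than a $1/K$ fraction of it.
Taking $K\gg r$, Bob can therefore find a small subspace $Q_B$ outside of which $\rho$ is either negligible or highly distillable.

\paragraph{Step 2: attenuation.}
If this tail has mass $p$, it yields only enough entanglement to teleport about $pn$ copies.
Bob therefore damps the amplitude on $Q_B$ by a factor of about $\sqrt p$, so that only about $pn$ copies survive, and all of these are teleported.
Global tomography learns the unnormalized damped state to error $\sqrt{p\cdot rd/n}$.
To recover the rows of $\rho$ outside $Q_B$, we undo the damping on one side of the matrix only.
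This multiplies the error by about $1/\sqrt p$, and $p$ cancels.
After Alice does the same, only the block of $\rho$ on $Q_A\otimes Q_B$ is unknown.

\paragraph{Step 3: the remaining block.}
Alice measures in mutually unbiased bases, and Bob runs collective tomography on each of his conditional states.
The noise in a matrix entry is then governed by the eigenvalues of Bob's marginal.
Exchanging the roles gives a second estimate, governed by Alice's marginal.
Choosing between the two entry by entry saves a factor of about $\sqrt r$ over single-copy measurements.

\section{Preliminaries}

We use the following conventions.
\begin{itemize}
\item ``Rank $r$'' means rank at most $r$. The accuracy parameters $\eps,\zeta$ lie in $(0,1/2]$, and logarithms are natural.
\item A projector $P$ is identified with its range, and $\ol P=I-P$. An operator $Q_B$ on Bob's share is identified with $I\otimes Q_B$.
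\item $\norm{X}_1,\norm{X}_2,\norm{X}_\infty$ are Schatten norms, and $\norm{X}_{(s)}$ is the sum of the $s$ largest singular values of $X$.
\item ``With high probability'' means with probability at least $1-p_0$, where $p_0>0$ is any desired constant. Hidden constants may depend on $p_0$.
\end{itemize}

\subsection{Substates and Poisson samples}

A \emph{substate} is a matrix $\tau\succeq0$ with $\tr\tau\le1$.
A \emph{copy} of $\tau$ is a trial that yields $\tau/\tr\tau$ with probability $\tr\tau$, and otherwise yields a failure known to all parties.
If $F$ is a tensor product of local contractions, LOCC turns one copy of $\tau$ into one copy of $F\tau F^\dagger$.

A \emph{$\mu$-sample} of $\tau$ consists of a $\mathrm{Poisson}(\mu)$ number of copies.
Suppose Alice measures her shares of a $\mu$-sample in an orthonormal basis $\{u\}$ and announces the outcomes.
By Poisson thinning, Bob then holds independent $\mu$-samples of the substates $\bra u\tau\ket u$.
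None of these has rank larger than that of $\tau$.

It is enough to bound the expected number of copies used, since Markov's inequality lets us abort after a constant multiple of the bound.

\subsection{A Gaussian observation of a low-rank state}

The random purification channel~\cite{TWZ25}, \cite[Theorem 1.1]{PSTW25} maps $t$ copies of any state of rank $\ell\le D$ on $\C^D$ to $t$ copies of a uniformly random purification in $\C^D\otimes\C^\ell$.
As in~\cite{PSTW25}, we follow it with Hayashi's pure state measurement~\cite{Hay98}.
We use that measurement in Gaussian form; a Gaussian joint measurement also appears in~\cite{NZ26}.

\begin{lemma}\label{lem:gauss}
Let $\tau$ be an unknown substate on $\C^D$ of rank $\ell\le D$.
A party holding a $\mu$-sample of $\tau$ can produce a matrix $V\in\C^{D\times\ell}$ distributed as
\[
V=W+N/\sqrt\mu .
\]
Here $W$ is a random matrix with $WW^\dagger=\tau$, and $N$ is independent of $W$ with i.i.d.\ standard complex Gaussian entries.
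\end{lemma}

\begin{proof}
Let $w=\tr\tau$. The number $t$ of successful copies is Poisson with mean $m=\mu w$.
Random purification gives $\ket{W_0}^{\otimes t}$, where $W_0$ is viewed as a $D\times\ell$ matrix with $W_0W_0^\dagger=\tau/w$. The law of $W_0$ does not depend on $t$.
Let $\gamma$ be the standard complex Gaussian measure on $\C^{D\times\ell}$.
The operators $\kb G^{\otimes t}\gamma(\mathrm dG)/t!$ form a POVM on the symmetric subspace, and we measure it.
Given $W_0$, and averaged over $t$, the outcome $G$ has density
\[
e^{-m}\sum_{t\ge0}\frac{m^t|\langle W_0,G\rangle|^{2t}}{t!^2}
=e^{-m}\,\E_{z}\exp\big(2\sqrt m\,\mathrm{Re}\langle zW_0,G\rangle\big)
\]
with respect to $\gamma$, where $z$ is a uniform phase.
This is the density of $\sqrt m\,zW_0+N$.
Take $V=G/\sqrt\mu$ and $W=\sqrt w\,zW_0$. If $w=0$, then $t=0$ and the claim holds with $W=0$.
\end{proof}

\subsection{Random matrices}

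For $N$ as above, $\E\norm N_2^2=D\ell$, and there is a constant $C$ such that
\begin{equation}\label{eq:tail}
\Pr\big[\norm N_\infty\ge C\sqrt D+x\big]\le e^{-x^2}\qquad(x\ge0).
\end{equation}

\begin{lemma}[\cite{Tro16}]\label{lem:tropp}
If $H_i$ are independent, centered, Hermitian $d\times d$ random matrices, then
\[
\E\Big\lVert\sum_iH_i\Big\rVert_\infty=O(\log 2d)\cdot\Big(\Big\lVert\sum_i\E H_i^2\Big\rVert_\infty+\E\max_i\norm{H_i}_\infty^2\Big)^{1/2}.
\]
\end{lemma}

Both parts of the next fact follow from Hoeffding's inequality: the first by a union bound over nets, and the second by greedy selection.

\begin{fact}\label{fact:signs}
(a) With high probability, the trilinear form of a uniformly random $n_1\times n_2\times n_3$ array of signs is $O(\sqrt{n_1+n_2+n_3})$ in modulus on all triples of complex unit vectors.
(b) A set containing at least half of $\{\pm1\}^s$ contains at least $\frac12e^{s/8}$ points at pairwise Hamming distance at least $s/4$.
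\end{fact}

\section{Warm up: one party with quantum memory}

We first show that single-copy measurements are cheap once $\rho$ is known to lie almost entirely in a small subspace.
The subspace need not be locally measurable.
The estimator is the local classical shadow of~\cite{HKP20}.

\begin{lemma}\label{lem:shadow}
Let $k$ parties share a rank-$r$ state $\rho$, let $R$ be a known projector of rank $M$, and let $0<\eta\le1$.
From local single-copy measurements on $O(3^kM/\eta^2)$ copies, they can find a rank-$r$ matrix $X\succeq0$ such that $\norm{X-R\rho R}_\infty\le\eta$ with high probability.
\end{lemma}

\begin{proof}
Party $i$, of dimension $D_i$, measures the POVM $\{D_i\kb u\,\mathrm du\}$ and gets $u_i$.
The matrix $Y=\bigotimes_i((D_i+1)\kb{u_i}-I)$ has mean $\rho$.
For a unit vector $x$,
\[
\E\bra xY\ket x^2=\tr\Big[(\rho\otimes\kb x\otimes\kb x)\bigotimes_iT_{D_i}\Big],
\]
where, in terms of permutations of three copies of $\C^D$,
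\begin{align*}
T_D&=D\int\kb u\otimes\big((D+1)\kb u-I\big)^{\otimes2}\,\mathrm du\\
&=\frac{D+1}{D+2}\big[(23)+(123)+(132)\big]-\frac1{D+2}\big[e+(12)+(13)\big].
\end{align*}
Thus $\norm{T_D}_\infty\le3$, and the second moment is at most $3^k$.

Fix a $1/4$-net of the unit sphere of $R$ with at most $9^{2M}$ points.
Take medians of $O(M)$ batch means, each over $O(3^k/\eta^2)$ copies.
With high probability, this estimates $\bra x\rho\ket x$ to within $\eta/4$ at every net point.
Choose a rank-$r$ matrix $X\succeq0$ supported on $R$ that agrees with all these estimates to within $\eta/4$; the matrix $R\rho R$ is one candidate.
The quadratic form of $X-R\rho R$ is at most $\eta/2$ in modulus on the net, so its operator norm is at most $\eta$.
\end{proof}

\begin{corollary}\label{cor:finish}
Suppose also that $\tr(\ol R\rho)\le\zeta^2$.
Then $O(3^kr^2M/\zeta^2)$ copies suffice to learn $\rho$ to trace distance $4\zeta$, and $O(3^kr^2M/\zeta^4)$ copies suffice to learn it to Bures distance $4\zeta$.
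\end{corollary}

\begin{proof}
Output the state $\widehat\rho$ nearest to $X$ in trace norm.
We have $\norm{X-R\rho R}_1\le2r\eta$ and $\norm{\rho-R\rho R}_1\le2\norm{\ol R\rho}_1\le2\zeta$.
With $\eta=\zeta/r$, this gives $\norm{\widehat\rho-\rho}_1\le8\zeta$.

For the second claim, take $\eta=\zeta^2/r$ and let $\rho_R=R\rho R/\tr(R\rho)$.
Then $\norm{X-\rho_R}_1\le3\zeta^2$, so $\DB(\widehat\rho,\rho_R)\le\sqrt6\,\zeta$ by~\eqref{eq:fvdg}.
Also $\mathrm F(\rho,\rho_R)=\sqrt{\tr(R\rho)}$, so $\DB(\rho,\rho_R)\le\sqrt2\,\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Call the largest party Bob.
The others measure a $\mu$-sample of $\rho$ in their standard bases.
For each of the $d/b$ joint outcomes $z$, Bob holds a $\mu$-sample of $\tau_z=\bra z\rho\ket z$.
He applies Lemma~\ref{lem:gauss} with $\ell=\min\{r,b\}$ and lets $S_z$ be the column span of $V_z$.
Since $\ol{S_z}W_z=-\ol{S_z}N_z/\sqrt\mu$, we have $\E\tr(\ol{S_z}\tau_z)\le rb/\mu$.

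The projector $R=\sum_z\kb z\otimes S_z$ therefore has rank at most $rd/b$ and satisfies $\E\tr(\ol R\rho)\le rd/\mu$.
Take $\mu=O(rd/\eps^2)$, use Markov's inequality, and apply Corollary~\ref{cor:finish} with $\zeta=\eps/4$.
\end{proof}

\section{Reducing the local dimension by self-teleportation}

In this section, $L=\log(2/\zeta)$. We prove the following reduction.

\begin{proposition}\label{prop:reduce}
Let $\rho$ be a rank-$r$ state on $\C^a\otimes\C^b$.
An LOCC protocol using $O((rd+r^{7/2}L^{5/2})/\zeta^2)$ copies finds the following with high probability:
\begin{enumerate}
\item[(i)] a product projector $Q=Q_A\otimes Q_B$, where $Q_A$ and $Q_B$ have rank $O(rL)$;
\item[(ii)] a matrix $X$ with $\norm{X-(\rho-Q\rho Q)}_1=O(\zeta)$;
\item[(iii)] a projector $R$ of rank $O(r^2L^2)$ with $\tr(\ol R\rho)=O(\zeta^2)$.
\end{enumerate}
\end{proposition}

\subsection{Distilling from an unknown state}

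Call a state $\sigma$ on $\C^a\otimes\C^b$ \emph{$\kappa$-spread} if it has rank $r$ and $\norm{\sigma_B}_\infty\le1/(\kappa r)$.
Let $\Phi_M$ be the maximally entangled state on $\C^M\otimes\C^M$.
The next lemma combines the random measurement of state merging~\cite{HOW07} with the symmetric subspace dimension count used in~\cite{CKR09}.
We include the proof because we need distillation to work from only $O(rd)$ copies.

\begin{lemma}\label{lem:distill}
Let $t,M\ge1$ and $g=\binom{t+rd-1}{t}$.
There is one LOCC channel which, for every $\kappa$-spread $\sigma$, maps $\sigma^{\otimes t}$ to a state $\chi$ with $\tr(\Phi_M\chi)\ge1-3\sqrt{Mg\kappa^{-t}}$.
\end{lemma}

\begin{proof}
Put $\beta=\sqrt{Mg\kappa^{-t}}$.
First fix a mixture $\omega$ of states $\sigma^{\otimes t}$, each with $\sigma$ being $\kappa$-spread, and let the protocol depend on $\omega$.
The state $\omega$ is the partial trace over $(\C^r)^{\otimes t}$ of a state on $\mathrm{Sym}^t(\C^d\otimes\C^r)$.
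It therefore has a purification $\psi_{ABE}$ with $\dim E\le gr^t$. Moreover,
\[
\tr\psi_{AE}^2=\tr\omega_B^2\le\norm{\omega_B}_\infty\le(\kappa r)^{-t}.
\]

Alice embeds her space in $\C^{m/M}\otimes\C^M$, where $m\ge2$ is a multiple of $M$.
She applies a Haar random unitary, measures the first factor, and announces the outcome $j$.
Let $\psi_j$ be the resulting unnormalized state on $\C^M\otimes E$.
The mean of $\frac mM\psi_j$ is $\xi=\frac IM\otimes\psi_E$.
Averaging the swap operator over the Haar measure gives
\[
\E\tr\big(\tfrac mM\psi_j\big)^2
=\frac{m(m-M)}{M(m^2-1)}\tr\psi_E^2+\frac{m^2-m/M}{m^2-1}\tr\psi_{AE}^2
\le\tr\xi^2+\tr\psi_{AE}^2 .
\]
Hence $\E\norm{\frac mM\psi_j-\xi}_1\le(M\cdot\dim E\cdot\tr\psi_{AE}^2)^{1/2}\le\beta$.

Fix a unitary for which $\sum_j\norm{\psi_j-\frac Mm\xi}_1\le\beta$.
With $p_j=\tr\psi_j$, we get $\sum_j|p_j-\frac Mm|\le\beta$, and so $\sum_jp_j\norm{\psi_j/p_j-\xi}_1\le2\beta$.
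Bob holds a purifying system for $\psi_j/p_j$.
By Uhlmann's theorem, he can apply an isometry after which the overlap with $\Phi_M$ is at least $\mathrm F(\psi_j/p_j,\xi)^2\ge1-\norm{\psi_j/p_j-\xi}_1$.
The average overlap is at least $1-2\beta$.

The overlap is bilinear in $\omega$ and the channel.
The mixtures $\omega$ form a compact convex set, and LOCC channels form a convex set.
By the minimax theorem~\cite{Sio58}, a single channel achieves overlap $1-3\beta$ for all $\omega$.
\end{proof}

\begin{corollary}\label{cor:teleport}
Let $\kappa\ge16$, $\varphi=1+\log\min\{a,b\}/\log\kappa$ and $s\ge rd$.
Using $t=\lceil4\varphi\rceil s$ copies of an unknown $\kappa$-spread state, the parties can move $s$ further systems $\C^a\otimes\C^b$ into one laboratory, with error at most $2^{1-s}$ in trace distance.
\end{corollary}

\begin{proof}
Take $M=\min\{a,b\}^s\le\kappa^{t/4}$.
We have $g\le2^{t+rd}\le4^t\le\kappa^{t/2}$, so the overlap with $\Phi_M$ is at least $1-3\kappa^{-t/8}\ge1-3\cdot4^{-s}$.
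The distilled state is thus within trace distance $2^{1-s}$ of $\Phi_M$. Use it to teleport the $s$ smaller shares.
\end{proof}

\subsection{Learning the rows outside a small local subspace}

\begin{lemma}\label{lem:rows}
Let $\rho=\Psi\Psi^\dagger$ be a rank-$r$ substate on $\C^a\otimes\C^b$.
Let $16\le\kappa\le16\min\{a,b\}$, and let $\varphi$ be as above.
An LOCC protocol using $O(\varphi rd/\zeta^2)$ copies finds, with high probability, a projector $Q_B$ on $\C^b$ of rank $O(\kappa rL)$, a matrix $X_B$, and a rank-$r$ projector $S_B\preceq I\otimes\ol{Q_B}$ such that
\[
\norm{X_B-\ol{Q_B}\rho}_1\le7\zeta
\qquad\text{and}\qquad
\norm{\ol{S_B}\,\ol{Q_B}\Psi}_2\le2\zeta .
\]
\end{lemma}

\begin{proof}
Put $K=8\kappa r$ and $\mu=C_1rd/\zeta^2$, with $C_1$ a large constant.

\medskip\noindent\emph{Step 1: choosing $Q_B$.}
The marginal $\rho_B$ has rank at most $\ell=\min\{b,ra\}$.
Bob applies Lemma~\ref{lem:gauss} to a $\mu$-sample of it and gets $V=W+E$, where $WW^\dagger=\rho_B$.
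We have $b\ell\le rd$ and $Kb\le128rd$. So, by Markov's inequality and~\eqref{eq:tail}, with high probability
\[
\norm E_2\le\zeta/4
\qquad\text{and}\qquad
\norm E_\infty\le\zeta/\sqrt K .
\]
Assume this from now on.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $VV^\dagger$, padded with zeros, and put $T_j=\sum_{i>j}\lambda_i$. Then $T_0\le2$.
Let $j\ge0$ be the least index such that
\[
T_j\le\zeta^2\qquad\text{or}\qquad\lambda_{j+1}\le T_j/K .
\]
For $i<j$ we have $T_i>\zeta^2$ and $T_{i+1}<(1-1/K)T_i$. Hence $j\le1+K\log(2/\zeta^2)=O(\kappa rL)$.
Let $Q_B$ project onto the top $j$ eigenvectors. Write $T=T_j$ and $p=\tr(\ol{Q_B}\rho)$.
Since $\sqrt T=\norm{\ol{Q_B}V}_2$ and $\sqrt p=\norm{\ol{Q_B}W}_2$, we have $|\sqrt p-\sqrt T|\le\zeta/4$.

If $T\le\zeta^2$, output $X_B=0$ and $S_B=0$.
This is correct, because $\norm{\ol{Q_B}\rho}_1\le\norm{\ol{Q_B}\Psi}_2=\sqrt p\le2\zeta$.

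\medskip\noindent\emph{Step 2: the tail is spread.}
Now suppose $T>\zeta^2$. Then $\frac9{16}T\le p\le\frac{25}{16}T$, and
\[
\norm{\ol{Q_B}W}_\infty\le\sqrt{\lambda_{j+1}}+\norm E_\infty\le2\sqrt{T/K}.
\]
The state $\sigma=\ol{Q_B}\rho\ol{Q_B}/p$ thus has rank $r$ and satisfies $\norm{\sigma_B}_\infty\le4T/(Kp)\le8/K$.
So it is $\kappa$-spread.
Bob can prepare one copy of it from $1/p$ copies of $\rho$ in expectation.

\medskip\noindent\emph{Step 3: attenuate and teleport.}
Define the local contraction
\[
F=\ol{Q_B}+\sqrt{T/2}\;Q_B .
\]
The substate $\widetilde\rho=F\rho F$ has rank $r$ and trace at most $p+T/2\le3T$.
Prepare a $\mu$-sample of it.
With high probability, at most $s=\lceil C_2\mu T\rceil$ of its copies are successful, where $C_2$ is a large constant.
Note that $s\ge C_1C_2rd$.

Move the successful copies into one laboratory by Corollary~\ref{cor:teleport}.
The expected number of copies of $\rho$ this consumes is $O(\varphi s/p)=O(\varphi\mu)$.
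The teleportation error is an arbitrarily small constant, so we may analyze the rest of the protocol as if teleportation were perfect.

Lemma~\ref{lem:gauss}, in dimension $d$ and with $\ell=\min\{r,d\}$, gives $\widetilde V=\widetilde W+\widetilde E$.
Here $\widetilde W\widetilde W^\dagger=\widetilde\rho$, and $\norm{\widetilde E}_2\le\zeta$ with high probability. Therefore
\[
\norm{\widetilde V\widetilde V^\dagger-\widetilde\rho}_1\le2\sqrt{3T}\,\zeta+\zeta^2\le4.5\sqrt T\,\zeta .
\]
Since $\ol{Q_B}F=\ol{Q_B}$, we have $\ol{Q_B}\rho=\ol{Q_B}\,\widetilde\rho\,F^{-1}$. Output
\[
X_B=\ol{Q_B}\,\widetilde V\widetilde V^\dagger F^{-1}.
\]
As $\norm{F^{-1}}_\infty\le\sqrt{2/T}$, the error is at most $4.5\sqrt2\,\zeta\le7\zeta$.

Finally, let $S_B$ be the column span of $\ol{Q_B}\widetilde V$. Then
\[
\norm{\ol{S_B}\,\ol{Q_B}\Psi}_2=\norm{\ol{S_B}\,\ol{Q_B}\widetilde W}_2=\norm{\ol{S_B}\,\ol{Q_B}\widetilde E}_2\le\zeta .\qedhere
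\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduce}}

A \emph{pass} with parameter $\kappa$ runs Lemma~\ref{lem:rows} for Bob, and then for Alice with the roles exchanged.
Put $Q=Q_A\otimes Q_B$, so that $\ol Q=\ol{Q_A}+Q_A\ol{Q_B}$.

The matrix $X'=X_A+Q_AX_B$ is within $14\zeta$ of $\ol Q\rho$ in trace norm.
Since $\rho-Q\rho Q=\ol Q\rho+Q(\ol Q\rho)^\dagger$, the matrix $X'+QX'^\dagger$ is within $28\zeta$ of $\rho-Q\rho Q$.

Let $S$ be the span of the columns of $S_A$ and of $Q_AS_B$. It has dimension at most $2r$ and is orthogonal to $Q$. The matrix
\[
\Psi'=Q\Psi+S_A\ol{Q_A}\Psi+Q_AS_B\ol{Q_B}\Psi
\]
has all its columns in $Q\oplus S$, and $\norm{\Psi-\Psi'}_2\le4\zeta$.
Thus $\tr((I-Q-S)\rho)\le16\zeta^2$.

We run two passes. Assume $a\le b$.
The first has $\kappa=16a^{1/8}$, so $\varphi\le9$ and it uses $O(rd/\zeta^2)$ copies.
It returns $Q^{(1)}$ and $S^{(1)}$, where the factors of $Q^{(1)}$ have rank $O(a^{1/8}rL)$. If $Q^{(1)}=0$, we are done.

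The second pass has $\kappa=16$ and is applied to the substate $Q^{(1)}\rho Q^{(1)}$, viewed on the range of $Q^{(1)}$.
Here $\varphi\le1+\log a$, so its cost is $O(r/\zeta^2)$ times
\[
(1+\log a)\,a^{1/4}(rL)^2=O\big(a^{2/5}(rL)^2\big)=O\big(a^2+(rL)^{5/2}\big),
\]
by the weighted AM--GM inequality. As $a^2\le d$, this is within the claimed budget.
The pass returns $Q^{(2)}$ and $S^{(2)}$, both inside $Q^{(1)}$, and the factors of $Q^{(2)}$ have rank $O(rL)$.

Output $Q=Q^{(2)}$, the sum $X$ of the two matrix estimates, and $R=Q^{(2)}+S^{(2)}+S^{(1)}$. The errors of the two passes add. \qed

\section{Learning states of every rank}

\begin{proposition}\label{prop:core}
Let $\rho$ be a rank-$r$ substate on $\C^D\otimes\C^D$, where $r\le D^2$.
A half-measuring LOCC protocol using $O(r^{3/2}D^2\log^2(2D)/\zeta^2)$ copies finds a matrix $\widehat\rho$ such that $\norm{\widehat\rho-\rho}_1=O(\zeta)$ with high probability.
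\end{proposition}

Enlarging $D$ by at most a factor of two, we may assume that it is prime. Set
\[
v=r^{-1/2},\qquad\theta=\frac{\zeta^2}{r^{3/2}\log^2(2D)},\qquad\mu=\frac D\theta .
\]
We will use the inequalities $1/D\le v$ and $r\theta\le v$.

\subsection{Step 1: heavy and light directions}

Bob applies Lemma~\ref{lem:gauss}, with $\ell=D$, to an $O(D^2)$-sample of $\rho_B$.
With high probability he gets $V=W+E$ with $\norm E_2\le1$ and $\norm E_\infty^2\le v$. Then
\begin{equation}\label{eq:marg}
\rho_B\preceq2VV^\dagger+2vI
\qquad\text{and}\qquad
\tr VV^\dagger\le4 .
\end{equation}
Write $VV^\dagger=\sum_j\beta_j\kb j$. Call $j$ \emph{heavy} if $\beta_j>v$ and \emph{light} otherwise.
Let $\Pi_B$ project onto the light directions.
There are at most $4\sqrt r$ heavy indices. So, by~\eqref{eq:marg} and Cauchy--Schwarz,
\begin{equation}\label{eq:heavy}
\norm{\Pi_B\rho_B\Pi_B}_\infty\le4v
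\qquad\text{and}\qquad
\sum_{j\text{ heavy}}\sqrt{\beta_j}\le4r^{1/4}.
\end{equation}
Alice does the same and gets eigenvalues $\alpha_i$, a basis $\{\ket i\}$ and a projector $\Pi_A$.
We condition on the success of this step, and write all matrices in the basis $\{\ket{i,j}\}$.

\subsection{Step 2: two unbiased estimates}

Since $D$ is prime, there are $D+1$ mutually unbiased bases of $\C^D$~\cite{WF89}, and we may take $\{\ket i\}$ to be one of them.
Their vectors $u$ satisfy $\sum_u\bra uH\ket u\kb u=H+\tr(H)I$ for every matrix $H$.
With $\tau_u=\bra u\rho\ket u$, this gives
\begin{equation}\label{eq:mub}
\rho=\sum_u\kb u\otimes\tau_u-I\otimes\rho_B .
\end{equation}

Alice measures a fresh $\mu$-sample in each basis.
Bob applies Lemma~\ref{lem:gauss} to each $\tau_u$, with $\ell_u=\min\{r,D\}$.
He also applies it to a separate $\mu$-sample of $\tau_0=\rho_B$, with $\ell_0=D$.
For each index $u$, including $u=0$, the matrix $V_uV_u^\dagger-(\ell_u/\mu)I$ estimates $\tau_u$ with error
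\[
Z_u=\frac{W_uN_u^\dagger+N_uW_u^\dagger}{\sqrt\mu}+\frac{N_uN_u^\dagger-\ell_uI}{\mu}.
\]
These errors are independent and centered. Wick's formula gives
\begin{equation}\label{eq:wick}
\E Z_u^2=\frac{D\tau_u+\tr(\tau_u)I}{\mu}+\frac{\ell_uD}{\mu^2}I,
\qquad
\E|Z_u[j,j']|^2=\frac{\tau_u[j,j]+\tau_u[j',j']}{\mu}+\frac{\ell_u}{\mu^2}.
\end{equation}
Substituting the estimates into~\eqref{eq:mub} yields $\rho+Z^B$, where
\[
Z^B=\sum_{u\ne0}\kb u\otimes Z_u-I\otimes Z_0 .
\]
Exchanging the parties yields a second estimate $\rho+Z^A$.
The two estimates use $O(D\mu)$ copies, as the proposition allows.

\begin{lemma}\label{lem:light}
We have $\E\norm{\Pi_BZ^B\Pi_B}_{(2r)}=O(\zeta)$.
\end{lemma}

\begin{proof}
Independence, \eqref{eq:mub} and~\eqref{eq:wick} give
\begin{equation}\label{eq:var}
\E(Z^B)^2\preceq\frac D\mu(\rho+2I\otimes\rho_B)+\Big(\frac3\mu+\frac{(D+1)rD+D^2}{\mu^2}\Big)I
\preceq\theta\,(\rho+2I\otimes\rho_B+6vI).
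\end{equation}
At most $\sqrt r$ eigenvalues of $\rho$ exceed $v$.
Let $\Lambda$ be the subspace of $I\otimes\Pi_B$ orthogonal to the corresponding eigenvectors, and put $\Lambda'=I\otimes\Pi_B-\Lambda$.
Then $\Lambda'$ has rank at most $\sqrt r$.
By~\eqref{eq:heavy} and~\eqref{eq:var}, $\E\norm{\Lambda'Z^B}_2^2\le15\theta$.
Hence $\E\norm{\Lambda'Z^B}_1=O(r^{1/4}\sqrt\theta)=O(\zeta)$.

It remains to bound $\Lambda Z^B\Lambda$. We apply Lemma~\ref{lem:tropp} to its independent summands.
By~\eqref{eq:heavy} and~\eqref{eq:var}, the sum of their expected squares has norm at most $15\theta v$.
Since $\tau_u\preceq\rho_B$, we have $\norm{\Pi_BW_u}_\infty^2\le4v$. So summand $u$ has norm at most
\[
\norm{\Pi_BZ_u\Pi_B}_\infty\le4\sqrt{v/\mu}\,\norm{N_u}_\infty+(\norm{N_u}_\infty^2+D)/\mu .
\]
There are $O(D^2)$ summands, so~\eqref{eq:tail} gives $\E\max_u\norm{N_u}_\infty^4=O(D^2)$.
The largest squared norm therefore has mean $O(v\theta+\theta^2)=O(v\theta)$. We conclude that
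\[
\E\norm{\Lambda Z^B\Lambda}_{(2r)}\le2r\cdot O\big(\sqrt{\theta v}\,\log2D\big)=O(\zeta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entry}
If $\beta^*=\max\{\beta_j,\beta_{j'}\}>v$, then
\[
\E\big|\bra{i,j}Z^B\ket{i',j'}\big|^2\le\frac{9\theta}{D^2}\,\big(1+2D\cdot\mathbf 1_{i=i'}\big)\,\beta^* .
\]
\end{lemma}

\begin{proof}
Let $y=\rho_B[j,j]+\rho_B[j',j']$. By~\eqref{eq:marg}, $y+v\le4\beta^*+5v\le9\beta^*$.
In each of the $D$ bases unbiased to $\{\ket i\}$, every vector $u$ has $|\langle i|u\rangle\langle u|i'\rangle|^2=D^{-2}$, and the matrices $\tau_u$ sum to $\rho_B$.
By~\eqref{eq:wick}, these bases together contribute variance at most
\[
\frac y{D\mu}+\frac r{\mu^2}\le\frac\theta{D^2}(y+v).
\]
The basis $\{\ket i\}$ and the term $I\otimes Z_0$ contribute only if $i=i'$. In that case each contributes at most $\frac\theta D(y+v)$.
\end{proof}

The analogous statements hold for $Z^A$, with $\alpha^*=\max\{\alpha_i,\alpha_{i'}\}$.

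\subsection{Step 3: combining the estimates}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Form a matrix $Y$ by choosing its entry in position $((i,j),(i',j'))$ as follows.
\begin{enumerate}
\item If $j$ and $j'$ are both light, take the entry of $\rho+Z^B$.
\item Otherwise, if $i$ and $i'$ are both light, take the entry of $\rho+Z^A$.
\item Otherwise, take the entry of $\rho+Z^B$ if $\beta^*\le\alpha^*$, and that of $\rho+Z^A$ if not.
\end{enumerate}
The error from the first case is $\Pi_BZ^B\Pi_B$.
The error from the second is $H-\Pi_BH\Pi_B$, where $H=\Pi_AZ^A\Pi_A$.
By Lemma~\ref{lem:light}, both have expected $\norm\cdot_{(2r)}$-norm $O(\zeta)$.

Let $Z'$ be the error from the third case.
Using $\min\{\alpha^*,\beta^*\}\le\sqrt{\alpha^*\beta^*}$ in Lemma~\ref{lem:entry}, we get
\[
\E\norm{Z'}_2^2\le\frac{9\theta}{D^2}
\Big(\sum_{i,i':\,\alpha^*>v}(1+2D\,\mathbf 1_{i=i'})\sqrt{\alpha^*}\Big)
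\Big(\sum_{j,j':\,\beta^*>v}(1+2D\,\mathbf 1_{j=j'})\sqrt{\beta^*}\Big).
\]
Charge each pair of indices to its heavier member.
Then the second sum is at most $4D\sum_{j\text{ heavy}}\sqrt{\beta_j}\le16Dr^{1/4}$ by~\eqref{eq:heavy}, and the first obeys the same bound.
So $\E\norm{Z'}_2^2=O(\theta\sqrt r)$, and $\E\norm{Z'}_{(2r)}\le\sqrt{2r}\,\E\norm{Z'}_2=O(\zeta)$.

Thus $\norm{Y-\rho}_{(2r)}=O(\zeta)$ with high probability.
Output the rank-$r$ substate $\widehat\rho$ nearest to $Y$ in this norm.
Since $\widehat\rho-\rho$ has rank at most $2r$,
\[
\norm{\widehat\rho-\rho}_1=\norm{\widehat\rho-\rho}_{(2r)}\le2\norm{Y-\rho}_{(2r)}=O(\zeta).\qedhere
\]
\end{proof}

\section{Upper bounds for LOCC tomography}

In each proof below, $\zeta$ is a small constant multiple of $\eps$, and $L=\log(2/\zeta)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Proposition~\ref{prop:reduce} to get $Q$ and $X$.
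Each further copy of $\rho$ gives a copy of the rank-$r$ substate $Q\rho Q$.
This substate fits in $\C^D\otimes\C^D$ for some $D$ with $r\le D=O(rL)$.
Proposition~\ref{prop:core} estimates it to trace norm error $O(\zeta)$ from
\[
O\big(r^{7/2}L^2\log^2(2rL)/\zeta^2\big)=O\big(r^{7/2}\log^4(2r/\eps)/\eps^2\big)
\]
copies. Add this estimate to $X$, and output the state nearest to the sum in trace norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
Apply Proposition~\ref{prop:core} with $D=a$, and output the nearest state.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bures}]
Run Proposition~\ref{prop:reduce}, and apply the second part of Corollary~\ref{cor:finish} to the projector $R$.
This last step uses $O(r^4L^2/\zeta^4)$ copies, which dominates the term $r^{7/2}L^{5/2}/\zeta^2$.
\end{proof}

\section{Lower bounds}

\subsection{Bures distance}

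The argument uses the Werner states and the partial transpose bound familiar from data hiding~\cite{EW02}.
Write $\Gamma$ for transposition on Bob's side.
If $M$ is the POVM element of any event in an LOCC protocol, then $M$ and $I-M$ are separable, and so $0\preceq M^\Gamma\preceq I$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bures}]
The term $rd/\eps^2$ follows from~\cite{SSW25} and~\eqref{eq:fvdg}.
For the other term, let $q=\lfloor\sqrt r\rfloor\ge2$ and work inside $\C^q\otimes\C^q$, where every state has rank at most $r$.
Let
\[
\rho_0=\frac{I+\mathrm{SWAP}}{q(q+1)},\qquad\text{so that}\qquad\rho_0^\Gamma\succeq\frac I{q(q+1)} .
\]
Its kernel is the antisymmetric subspace, of dimension $w=q(q-1)/2=\Theta(r)$.

Put $h=\lfloor w/2\rfloor$.
We need a family $\mathcal T$ of at least $\max\{1,\frac12e^{h^2/8}\}$ states on this subspace.
Each must satisfy $\norm\tau_2^2\le2/w$, and their pairwise trace distances must be at least a constant $c\in(0,1]$.
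If $w=1$, take the only state.
Otherwise, Fact~\ref{fact:signs} provides that many $h\times h$ sign matrices $Z$ with $\norm Z_\infty\le C\sqrt h$ and pairwise distances $\norm{Z-Z'}_2^2\ge h^2$. Take
\[
\tau=\frac1w\Big(I+\frac1{C\sqrt h}\begin{pmatrix}0&Z\\Z^\dagger&0\end{pmatrix}\Big),
\]
padding the block matrix with zeros if $w$ is odd.
The separation follows from $\norm{\cdot}_1\ge\norm{\cdot}_2^2/\norm{\cdot}_\infty$.

Let $\delta=(3\eps/c)^2\le1$ and $\rho_\tau=(1-\delta)\rho_0+\delta\tau$.
These states are block diagonal, so
\[
\DB(\rho_\tau,\rho_{\tau'})=\sqrt\delta\,\DB(\tau,\tau')\ge3\eps\quad(\tau\ne\tau'),
\qquad
\DB(\rho_\tau,\rho_0)\ge\sqrt\delta\ge3\eps .
\]
The events of successfully learning $\rho_0$ and the various $\rho_\tau$ are therefore disjoint.
Hence, for some $\tau$, the POVM element $M$ of the event of learning $\rho_\tau$ satisfies
\[
\tr(M\rho_\tau^{\otimes n})\ge0.99
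\qquad\text{and}\qquad
\tr(M\rho_0^{\otimes n})\le0.01/|\mathcal T| .
\]

Set $X=(\rho_\tau^\Gamma)^{\otimes n}$ and $Y=(\rho_0^\Gamma)^{\otimes n}\succ0$. By Cauchy--Schwarz,
\[
0.99^2\le\tr(M^\Gamma X)^2\le\tr(M^\Gamma Y)\,\tr(M^\Gamma XY^{-1}X)\le\frac{0.01}{|\mathcal T|}\,\tr(XY^{-1}X).
\]
The matrix $\Delta=(\tau-\rho_0)^\Gamma$ is traceless, and partial transposition preserves $\norm\cdot_2$. Thus
\[
\tr(XY^{-1}X)=\big(1+\delta^2\tr(\Delta^2(\rho_0^\Gamma)^{-1})\big)^n
\le\big(1+\delta^2q(q+1)\norm{\tau-\rho_0}_2^2\big)^n\le e^{14n\delta^2}.
\]
It follows that $14n\delta^2\ge\log(98|\mathcal T|)=\Omega(r^2)$.
\end{proof}

\subsection{Half-measuring protocols}

\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
Put $q=\lfloor\sqrt r/2\rfloor$ and $m=\min\{\lfloor a/2\rfloor,\lfloor c_1r\rfloor\}$, for a small constant $c_1$.
For $r\ge r_0$ we have $q\le m=O(q^2)$.
Each party uses a subspace $\C^q\oplus\C^m$.

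\medskip\noindent\emph{Step 1: the hard states.}
There is a state $\sigma$ on $\C^m\otimes\C^m$ of rank at most $r/2$ such that
\begin{equation}\label{eq:background}
\bra{x\otimes y}\sigma\ket{x\otimes y}\ge\frac1{4m^2}\qquad\text{for all unit vectors }x,y .
\end{equation}
Indeed, take $\sigma\propto GG^\dagger$ for a Gaussian $m^2\times\lfloor r/2\rfloor$ matrix $G$.
For fixed $x,y$, the quantity $\norm{G^\dagger(x\otimes y)}^2$ is within $1\%$ of its mean except with probability $e^{-\Omega(r)}$.
Constant-mesh nets for $x$ and $y$ have size $e^{O(m)}$, so a union bound gives~\eqref{eq:background} when $c_1$ is small (compare~\cite{Aub09}).

Consider matrices $Z:\C^q\otimes\C^q\to\C^m\otimes\C^m$ with entries $\pm1/m$, so that $\norm Z_2^2=q^2$.
Apply Fact~\ref{fact:signs}(a) to different groupings of the four indices.
At least half of these matrices satisfy, for all unit $x\in\C^m$ and $y\in\C^q$,
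\begin{equation}\label{eq:Z}
\norm Z_\infty=O(1),\qquad
\norm{(\bra x\otimes I)Z}_\infty^2=O\Big(\frac{q^2}{m^2}\Big),\qquad
\norm{(\bra x\otimes I)Z(\ket y\otimes I)}_2^2=O\Big(\frac qm\Big),
\end{equation}
together with the same bounds with the parties exchanged.
By Fact~\ref{fact:signs}(b), we can choose $e^{\Omega(m^2q^2)}$ of them with pairwise distances $\norm{Z-Z'}_2^2\ge q^2$. Then $\norm{Z-Z'}_1=\Omega(q^2)$.

On $(\C^q\otimes\C^q)\oplus(\C^m\otimes\C^m)$, define
\[
\rho_Z=\frac1{2q^2(1+\eta^2)}\begin{pmatrix}I&\eta Z^\dagger\\\eta Z&\eta^2ZZ^\dagger\end{pmatrix}+\frac12\begin{pmatrix}0&0\\0&\sigma\end{pmatrix},
\]
and let $\rho_*$ be the same expression with $\eta=0$.
These are states of rank at most $r$.
Their off-diagonal blocks show that the $\rho_Z$ are $\Omega(\eta)$ apart in trace distance.
Taking $\eta$ to be a large constant multiple of $\eps$, a successful protocol identifies $Z$.
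By the assumption on $\eps$, we have $\eta^2\le1/q$.

\medskip\noindent\emph{Step 2: the information in one copy.}
By symmetry, suppose Alice measures.
Refining her POVM can only increase relative entropy, so take its elements to be $\kb u$, with $u=(u',u'')\in\C^q\oplus\C^m$ unnormalized.
Let $\tau_u=\bra u\rho_*\ket u$ and $\Delta_u=\bra u(\rho_Z-\rho_*)\ket u$. By~\eqref{eq:background},
\[
\tau_u\succeq h_uI_q\oplus l_uI_m,\qquad
h_u=\frac{\norm{u'}^2}{2q^2},\qquad l_u=\frac{\norm{u''}^2}{8m^2}.
\]
Completeness of the POVM gives $\sum_uh_u=1/(2q)$ and $\sum_ul_u=1/(8m)$.
By~\eqref{eq:Z}, the diagonal blocks of $\Delta_u$ have operator norms $O(\eta^2h_u)$ and $O(\eta^2l_u)$.
Its off-diagonal block has squared $2$-norm $O(\eta^2h_ul_um/q)$.

Operator concavity of the logarithm bounds $\log(\tau_u+\Delta_u)-\log\tau_u$ by its linearization.
Since $\sum_u\tr\Delta_u=0$, the relative entropy between the two classical-quantum outputs is at most
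\[
\sum_u\int_0^\infty\tr\big[(\Delta_u(\tau_u+s)^{-1})^2\big]\,\mathrm ds .
\]
(If $h_u$ or $l_u$ vanishes, restrict to the other block.)
Replacing $\tau_u$ by $h_uI_q\oplus l_uI_m$ can only increase the integrand.
Also
\[
h\int_0^\infty\frac{\mathrm ds}{(h+s)(l+s)}\le1+\log(1+h/l).
\]
So the relative entropy is at most a constant times
\[
\sum_u\Big[\eta^4qh_u+\eta^4ml_u+\frac{\eta^2m}q\,l_u\big(1+\log(1+h_u/l_u)\big)\Big]
=O\Big(\eta^4+\frac{\eta^2\log r}q\Big)=O\Big(\frac{\eta^2\log r}q\Big),
\]
where we used Jensen's inequality on the logarithmic term.

\medskip\noindent\emph{Step 3: many copies.}
Compare the protocol's memory on inputs $\rho_Z$ and $\rho_*$.
Given the classical choice of party and POVM, each copy appends an independent system to the memory.
It therefore adds $O(\eta^2\log r/q)$ to the relative entropy, and operations on the memory add nothing.
For uniformly random $Z$, the mutual information between $Z$ and the output is thus $O(n\eta^2\log r/q)$.
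Fano's inequality requires it to be $\Omega(m^2q^2)$. Hence
\[
n=\Omega\Big(\frac{m^2q^3}{\eta^2\log r}\Big)=\Omega\Big(\frac{r^{3/2}\min\{d,r^2\}}{\eps^2\log r}\Big).\qedhere
\]
\end{proof}

\end{document}
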